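# Path Kernels and Commutative Regular Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass over an unambiguous regular expression for the paths of a digraph computes the path kernel and carries out a multiplicative update. But the kernel does not see the order of the edges on a path, so any expression that produces the same monomials with the same coefficients serves equally well. We ask how much simpler such an expression can be.

The answer is different for size and for nesting depth. There are digraphs with $n$ vertices and $O(n)$ edges for which every expression with the right kernel has $2^{\Omega(n)}$ stars. In contrast, the nesting depth of the stars, which can be $n$ for the set of paths, drops to at most $2\log_2 n+1$ for the kernel. For every digraph with distinct inputs we determine the least depth within a factor of two. Finally, we show that logarithmic depth can be necessary when the edges share just two inputs. For a single input, depth two is known to suffice.

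**Keywords:** Path Kernels, Multiplicative Updates, Regular Expressions, Star Height, Rational Series.

## 1. Introduction

The path kernel of a digraph has one feature for each source-sink path, namely the product of the inputs along the path. Takimoto and Warmuth (2003) showed that multiplicative updates of the path weights reduce to kernel computations. For a digraph with cycles, such a computation amounts to solving a linear system. They also gave a simpler method that traverses the syntax tree of a regular expression for the paths. They observed that this expression can be exponentially large.

However, the method does not need an expression for the paths. Write the kernel as a power series $K(z)$ in the edge inputs. If $w$ holds the initial edge weights and $b$ the accumulated update factors, then the weighted average of the path features on input $x$ is

$$K(wbx)/K(wb),$$

where the products are componentwise. So two expressions with the same kernel make the same predictions in every trial. An expression may reorder the edges of a path, and it may split the weight of one path among many words.

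In this paper we ask what this freedom is worth. We measure an expression by its number of stars and by its *height*, the nesting depth of its stars. We prove three results for digraphs with $n$ internal vertices.

1. Exponential size cannot be avoided. Every expression for the kernel of the complete digraph has at least $\sqrt{2^n-1}$ stars, and some digraphs of bounded degree need $2^{\Omega(n)}$ stars.
2. The height drops exponentially. We define a *rank* $k\le\log_2 n+1$ of a digraph with cycles and construct an expression of height at most $2k-1$ for its kernel. If the inputs are distinct, then height $k$ is necessary.
3. Two inputs already give an infinite hierarchy. For every $k$ there is a digraph with two inputs and $O(3^k)$ vertices whose kernel has height exactly $k$.

Our expressions may contain positive constants, which play the role of prior weights. The lower bounds allow real constants, and the construction uses rational ones.

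**Paper outline:** Section 2 gives the definitions. In Section 3 we work out a small digraph for which reordering saves one level of stars, and this leads to the rank. Section 4 derives lower bounds from the set of inputs on which the kernel is finite. In Section 5 we construct expressions of logarithmic height, and in Section 6 we treat the case of two inputs. We conclude with open problems (Section 7). Two estimates are proven in the appendices.

**Relationship to previous work:** When the order of the edges matters, both measures are classical. The paths of the complete digraph need expressions of size at least $2^{n-1}$ (Ehrenfeucht and Zeiger, 1976). The height of a path set with distinct edge symbols is the cycle rank of the digraph, which can be $n$ (Eggan, 1963, McNaughton, 1967). Gruber and Holzer (2008) use separators to show that size is exponential in height. We also use a separator argument, but by our second result the height of a kernel is too small to yield an exponential bound in their way.

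When both order and multiplicities are ignored, height one always suffices (see Brunet, 2019). When subtraction is allowed, Cramer's rule gives a formula with one division and size $n^{O(\log n)}$ (Berkowitz, 1984). Cseresnyes and Seiwert (2021) bound the size of expressions for finite languages through commutative monotone formulas. Applied to paths of polynomial length, such bounds cannot exceed $n^{O(\log n)}$.

The closest result in our setting is that rational series over the non-negative reals in *one* variable have height at most two (Soittola, 1976; see also Berstel and Reutenauer, 2008). We borrow from that proof the idea of widening a spectral gap and then introducing one auxiliary star. We also use the cancellation of intersecting paths in a determinant (Lindström, 1973, Fomin, 2001). The Perron root as a function of the edge weights, and its degenerations to subgraphs, were studied by Marcus and Tuncel (1991). We know of no earlier result on the growth of the height in several commuting variables with multiplicities.

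## 2. Kernels of Digraphs and Regular Expressions

Let $G$ be a digraph in which no edge enters the source, no edge leaves the sink, and every vertex lies on a source-sink path. Paths may repeat vertices. Let $V$ be the set of the $n$ internal vertices. Each edge $e$ receives an input $z_e$, which is a variable or the constant one. No cycle consists of constant edges only. If every edge has its own variable, then $G$ has *distinct inputs*. The kernel is the power series

$$K^G(z)=\sum_P\prod_{e\in P}z_e$$

in commuting variables, where $P$ ranges over the source-sink paths. The kernel of two input vectors $x$ and $x'$ is obtained by setting $z_e=x_ex'_e$.

An *expression* $H$ is a syntax tree whose leaves are variables or positive constants and whose internal nodes are unions, concatenations and stars. Its kernel $K^H$ is obtained by reading these operations as $f+g$, $fg$ and $f^*=\sum_{i\ge0}f^i$. A star is only applied to a series with constant term less than one. The height of a series is the least height of an expression that has this series as its kernel. At a non-negative point $z$, all these series have values in $[0,\infty]$.

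As in Takimoto and Warmuth (2003), $H$ defines a digraph $\mathbb H$ whose path sum is $K^H$. Leaves become edges, unions become parallel compositions, and concatenations become series compositions. A star $H_1^*$ gets a new source, a new sink and a vertex that we call its *hub*. Four edges with input one lead from the new source to the hub, from the hub to the source of $\mathbb H_1$, from the sink of $\mathbb H_1$ to the hub, and from the hub to the new sink.

Let $X=X(z)$ be the $V\times V$ matrix whose $(u,v)$ entry is the sum of the inputs on the edges from $u$ to $v$. A set used as a subscript denotes a principal submatrix. For $u,v\in S\subseteq V$, let

$$K_S(u,v)=\big((I-X_S)^{-1}\big)_{uv}.$$

This is the sum over the paths from $u$ to $v$ that stay in $S$.

We use the following facts about the spectral radius $\rho$ of a non-negative matrix (Seneta, 1981). It is continuous and monotone, and it is the maximum of the spectral radii of the strongly connected components. If $A$ is irreducible, then $\rho(A)$ is a simple eigenvalue and hence analytic in the entries. In that case $0\le A'\le A$ and $A'\ne A$ imply $\rho(A')<\rho(A)$. The empty matrix has spectral radius zero.

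## 3. A Small Digraph That Motivates the Rank

Let $G_n$ have internal vertices $1,\dots,n$ and an edge with input $z_{ij}$ for every pair $(i,j)$, including $i=j$. Two more edges, with inputs $z_s$ and $z_t$, lead from the source to vertex 1 and from vertex 1 to the sink. The set of paths of $G_3$ has height three. For the kernel, put $y_{ij}=z_{ii}^*z_{ij}$ and

$$c_1=y_{12}y_{21}+y_{13}y_{31}+y_{12}y_{23}y_{31}+y_{13}y_{32}y_{21}.$$

Then

$$K^{G_3}=z_s\big(1+c_1(c_1+y_{23}y_{32})^*\big)z_{11}^*z_t,$$

which has height two. Many words of this expression are not paths. The identity holds because, once the loops are absorbed into the $y_{ij}$, any two of the remaining cycles meet.

**Lemma 1** *If any two cycles in $S$ share a vertex, then every $K_S(u,v)$ has height at most one.*

**Proof** We use the formula of Mason (1956):

$$K_S(u,v)=\sum_P\Big(\prod_{e\in P}z_e\Big)\frac{\det(I-X_{S\setminus P})}{\det(I-X_S)}.$$

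Here $P$ ranges over the simple paths from $u$ to $v$ in $S$, and $S\setminus P$ omits the vertices of $P$. Let $c$ be the sum of the products along all simple cycles in $S$, and let $c_P$ be the part that comes from cycles meeting $P$. Since no two cycles are disjoint, the ratio is $(1-c+c_P)/(1-c)=1+c_Pc^*$. ■

This suggests that height is forced only by disjoint cycles. A *region* is a set $S\subseteq V$ that induces a strongly connected subgraph with at least one edge. Every region has *rank* at least one. A region has rank at least $k+1$ if it contains two disjoint regions of rank at least $k$. The rank of $G$ is the largest rank of a region, or zero if $G$ is acyclic.

A region of rank $k$ has at least $2^{k-1}$ vertices. So the rank of $G$ is at most $\lfloor\log_2n\rfloor+1$, and $G_n$ attains this value.

## 4. Lower Bounds from the Domain of Convergence

In this section $G$ has distinct inputs. We say that $H$ *matches* $G$ if $K^H$ and $K^G$ are finite at the same positive points. In other words, the same edge weights can be normalized in both. This is weaker than $K^H=K^G$. For example, it allows the coefficients to differ by bounded factors.

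### 4.1 Stars That Carry a Region

Fix an expression $H$ that matches $G$. Its stars form a forest, in which the parent of a star is the nearest enclosing star. For stars $\alpha$ and $\beta$, let $A_{\alpha\beta}(z)$ be the sum over the non-empty paths of $\mathbb H$ from the hub of $\alpha$ to the hub of $\beta$ that have no hub in between. Every cycle of $\mathbb H$ contains a hub, so $A_{\alpha\beta}$ is a polynomial with non-negative coefficients.

Every hub of $\mathbb H$ and every vertex of $G$ lies on a source-sink path. Therefore, for positive $z$,

$$\rho(A(z))<1\iff K^H(z)<\infty\iff K^G(z)<\infty\iff\rho(X(z))<1.$$

In particular $\rho(A(0))<1$. Since $X$ is linear in $z$, a point $z\ge0$ with $\rho(X(z))=1$ is a limit of positive points with $\rho(X)<1$, and also of positive points with $\rho(X)>1$. By continuity,

$$z\ge0\ \text{ and }\ \rho(X(z))=1\quad\Longrightarrow\quad\rho(A(z))=1.\tag{4.1}$$

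For a region $S$, let $Z_S$ be the set of points $z\ge0$ that are positive exactly on the edges inside $S$ and satisfy $\rho(X(z))=1$. A set $T$ of stars *carries* $S$ if

$$\rho(A_T(z))=1\quad\text{for all }z\in Z_S.$$

By (4.1), the set of all stars carries every region, and a superset of a carrier is a carrier. The next lemma gives the three properties that we need.

**Lemma 2** *Let $T$ be a set of stars.*

- **C1** *If $T$ carries $S$, then it carries every region contained in $S$.*
- **C2** *If $T$ carries $S$, then so does one of the connected components of $T$ in the forest.*
- **C3** *If $T$ carries two disjoint regions and $\alpha\in T$, then $T\setminus\{\alpha\}$ carries at least one of them.*

**Proof** If $S'\subseteq S$, then $Z_{S'}$ lies in the closure of $Z_S$. This gives C1.

Next suppose that $T$ carries $S$. The zero pattern of $A_T(z)$ is constant on $Z_S$. Let $T_1,\dots,T_r$ be its strongly connected components that contain an edge. Then

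$$\prod_{i=1}^r\big(1-\rho(A_{T_i}(z))\big)=0\quad\text{on }Z_S.$$

The set $Z_S$ is the image of an open orthant under the analytic map $z\mapsto z/\rho(X(z))$. Each factor thus gives an analytic function on a connected open set, and one of these vanishes identically. So $T$ contains a carrier $T_i$ of $S$ whose matrix is irreducible on $Z_S$. We call such a carrier *tight*.

For C2 we show that a tight carrier is connected in the forest. By irreducibility, some closed path of $\mathbb H$ visits exactly its hubs. Let $\beta$ be a visited star that has no visited parent. If the subexpressions of $\beta$ and its siblings are replaced by single edges, then the body of the parent becomes acyclic. (If $\beta$ is a root, the same holds for the whole digraph.) The body can be entered and left only through the hub of the parent. So the closed path never leaves the subexpression of $\beta$, and all other visited stars are descendants of $\beta$. Hence there is only one such $\beta$, which proves C2.

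For C3 it suffices to show that tight carriers $T_1,T_2$ of disjoint regions $S_1,S_2$ are disjoint. Suppose they meet, and let $T'=T_1\cup T_2$. Choose $z^1\in Z_{S_1}$ and $z^2\in Z_{S_2}$, and let $z=z^1+z^2$. Then $X(z)$ is block diagonal with spectral radius one. By (4.1), for $i=1,2$,

$$1=\rho(A_{T_i}(z^i))\le\rho(A_{T'}(z^i))\le\rho(A_{T'}(z))\le1.$$

Since $A_{T'}(z)$ is irreducible, it follows that $A_{T'}(z^1)=A_{T'}(z^2)=A_{T'}(z)$. The entries of $A$ have non-negative coefficients, so

$$A(z)+A(0)\ge A(z^1)+A(z^2).$$

Thus $A_{T'}(0)\ge A_{T'}(z)$, which contradicts $\rho(A(0))<1$. ■

### 4.2 The Number of Stars

By C3, the regions that are lost when one star is removed intersect pairwise. We show that they account for at most half of a suitable count, and then remove a star that splits the forest evenly.

**Theorem 3** *Let $G$ have distinct inputs, and let $\mathcal B$ be a non-empty family of regions that is closed under union. Let $b$ be the number of subsets of $V$ that contain no member of $\mathcal B$. Then every expression that matches $G$ has at least $\sqrt{2^n/b-1}$ stars.*

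*In particular, $G_n$ needs at least $\sqrt{2^n-1}$ stars, and there are digraphs of bounded degree that need $2^{\Omega(n)}$ stars.*

**Proof** If $S\subseteq V$ contains a member of $\mathcal B$, let its *core* be the largest member it contains. Let $N(T)$ be the number of sets whose core is carried by $T$. We show by induction that

$$N(T)\le b|T|^2\quad\text{for every connected }T.\tag{4.2}$$

Choose $\alpha\in T$ so that each component $T_i$ of $T\setminus\{\alpha\}$ has at most $|T|/2$ stars. Let $\mathcal D$ consist of the sets counted by $N(T)$ and the $b$ sets without a core. By C1, $\mathcal D$ is closed under subsets. Let $\mathcal F$ consist of the sets counted by $N(T)$ but not by $N(T\setminus\{\alpha\})$. By C3, any two of them intersect. So the family $\mathcal U$ of all their supersets contains no complementary pair, and $|\mathcal U|\le2^{n-1}$.

The inequality of Kleitman (1966) states that $|\mathcal D\cap\mathcal U|\le2^{-n}|\mathcal D||\mathcal U|$ whenever $\mathcal D$ is closed under subsets and $\mathcal U$ under supersets. Together with C2, it gives

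$$N(T)-\sum_iN(T_i)\le|\mathcal F|\le\frac{N(T)+b}{2}.$$

Therefore

$$N(T)\le b+2\sum_iN(T_i)\le b+2b\sum_i|T_i|^2\le b+b|T|(|T|-1)\le b|T|^2.$$

This proves (4.2), including the case $|T|=1$. By C2, some tree of the forest carries the core of $V$, and by C1 it carries all cores. For this tree $N(T)=2^n-b$, which gives the bound.

For $G_n$, take all non-empty sets as $\mathcal B$, so that $b=1$.

For the last claim let $k=\lceil n/50\rceil$. There are arbitrarily large connected graphs of bounded degree in which any two disjoint sets of $k$ vertices are joined by an edge (Alon and Chung, 1988). Direct each edge both ways and attach a source and a sink. The regions with at least $k$ vertices form a family $\mathcal B$ that is closed under union. Every set of at least $3k$ vertices contains such a region, since otherwise its components could be grouped into two sets of at least $k$ vertices with no edge between them. So $b\le\sum_{i<3k}\binom ni\le2^{n/2}$ for large $n$. ■

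State elimination gives unambiguous expressions of size $2^{O(n)}$ for these digraphs. So the bound is optimal up to the constant in the exponent.

### 4.3 The Height

Removing the outermost star instead of a central one gives a bound on the height.

**Theorem 4** *If $G$ has distinct inputs, then the height of every expression that matches $G$ is at least the rank of $G$.*

**Proof** Let $T_\alpha$ consist of the star $\alpha$ and its descendants. We claim that if $T_\alpha$ carries a region of rank at least $k$, then it contains $k$ nested stars. This is trivial for $k=1$. A region of rank at least $k+1$ contains two disjoint regions of rank at least $k$. By C1 and C3, one of them is carried by $T_\alpha\setminus\{\alpha\}$. By C2, it is carried by $T_\beta$ for a child $\beta$ of $\alpha$. The claim follows by induction. Finally, by C2 every region is carried by some tree of the forest. ■

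## 5. Expressions of Logarithmic Height

We now show that Theorem 4 is tight within a factor of two. The plan is to cut paths into segments that stay in regions of lower rank. Any two paths with many segments intersect, and so their tails can be exchanged. This makes the matrix of segments behave almost like a matrix of rank one, and two more levels of stars suffice to sum its powers.

Fix $h$, and let $\mathcal R$ consist of zero and the kernels of all expressions of height at most $h$ with rational constants. This set is closed under sums, products and non-negative rational multiples. We write

$$f\preceq g\quad\text{if}\quad g-f\in\mathcal R,$$

and we write $|f|\preceq g$ if $-g\preceq f\preceq g$. Such inequalities can be added, chained and multiplied by members of $\mathcal R$. For matrices they are meant entrywise. Note that $f\preceq g$ says more than an inequality between coefficients, because the difference must itself have an expression of low height.

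### 5.1 Matrices with the Exchange Property

Let $M$ be a square matrix over $\mathcal R$ whose entries have constant term zero. Write $M^{[i,j]}=M^i+\dots+M^j$. We say that $M$ has the *exchange property* if there are integers $c\ge L\ge1$ and $C\ge1$ such that, for all indices $a,b,a',b'$,

$$(M^L)_{ab}\,(M^L)_{a'b'}\preceq C\,(M^{[0,c]})_{ab'}\,(M^{[0,c]})_{a'b}.\tag{5.1}$$

For a matrix $B$ with trace $\tau$, define $E$ and $E_{ab}$ by

$$\det(I-B)=1-\tau+E,\qquad \big(B(I-B)^{-1}\big)_{ab}=\frac{B_{ab}+E_{ab}}{\det(I-B)}.\tag{5.2}$$

These error terms vanish if $B$ has rank one. The following lemma, proven in Appendix A, says that they are small for a suitable average of the powers of $M$.

**Lemma 5** *Let $M$ have the exchange property. There are an integer $J\ge1$ and a polynomial $\pi$ with non-negative rational coefficients, $\pi(0)=0$ and $\pi(1)=1$, such that $B=\pi(M)$ and $\theta=(1+\tau)/3$ satisfy*

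$$|E|\preceq\theta^J\qquad\text{and}\qquad|E_{ab}|\preceq\theta^JB_{ab}\quad\text{for all }a,b.$$

One auxiliary star absorbs these errors, and a second one completes the sum.

**Lemma 6** *If $M$ has the exchange property, then every entry of $(I-M)^{-1}$ is zero or has an expression of height at most $h+2$ with rational constants.*

**Proof** Take $B$ from Lemma 5 and let

$$Q=\tfrac12(\tau/2)^*=\frac1{2-\tau}.$$

Since $1-\theta=(2-\tau)/3$, we have $(1-\theta^J)Q=\frac13\sum_{j=0}^{J-1}\theta^j\in\mathcal R$. Hence the right-hand sides of

$$\begin{aligned}(1-E)Q&=(1-\theta^J)Q+(\theta^J-E)Q,\\(B_{ab}+E_{ab})Q&=B_{ab}(1-\theta^J)Q+(\theta^JB_{ab}+E_{ab})Q\end{aligned}$$

have height at most $h+1$. The first series has constant term $1/2$, and

$$1-(1-E)Q=(1-\tau+E)Q=\det(I-B)\,Q.$$

By (5.2),

$$\big(B(I-B)^{-1}\big)_{ab}=(B_{ab}+E_{ab})Q\,\big((1-E)Q\big)^*,$$

which has height at most $h+2$. Finally, $r(t)=(1-\pi(t))/(1-t)$ is a polynomial with non-negative coefficients, and

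$$(I-M)^{-1}=r(M)\big(I+B(I-B)^{-1}\big).$$ ■

### 5.2 Cutting Paths at Cache Misses

In this subsection the inputs are distinct, and $V$ is a region with $n$ vertices and rank $k\ge2$. A subset of $V$ is *large* if it contains a region of rank $k$, and *small* otherwise. Any two large sets intersect, because $V$ does not have rank $k+1$. We assume that $K_S(u,v)\in\mathcal R$ for all small $S$.

We describe a path by its starting vertex $u$ and the word $w=v_1\cdots v_l$ of the vertices that follow. Its weight is $X_{uv_1}X_{v_1v_2}\cdots X_{v_{l-1}v_l}$, which may be zero. The *recency order* $\mathrm{rec}(w)$ lists the distinct letters of $w$, the most recently seen first. A word or list is large if its set of letters is large.

We feed the word to a cache that keeps the most recently used vertices. A *state* is a large list of distinct vertices whose proper prefixes are all small. Its first entry is the current vertex, so a word read from a state has a well-defined weight. On reading $v$, we move or add $v$ to the front and cut the list to its shortest large prefix. The step is a *hit* if $v$ was in the list and was not last. Otherwise it is a *miss*.

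By induction, the state reached from $a$ after reading $w$ is obtained as follows: write down $\mathrm{rec}(w)$, append the remaining entries of $a$, and take the shortest large prefix.

Call a position of $w$ *ordinary* if its letter has occurred before in $w$ and the letters from the previous occurrence up to this position form a small set. Call all other positions *special*. A position that is not a first occurrence is a miss exactly when it is special, whatever the initial state. We record three consequences.

- **S1** The number of misses varies by at most $n$ with the initial state. The number of special positions exceeds it by at most $n$.
- **S2** A word with more than $n$ misses is large.
- **S3** The state after a large word does not depend on the initial state.

Write $w=v_1w_1\cdots v_jw_j$, where the $v_i$ are the letters at the special positions. The *type* of $w$ is the sequence

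$$(v_1,\mathrm{rec}(w_1),\dots,v_j,\mathrm{rec}(w_j)).$$

For each initial state, the type determines the states before and after every special position, which of these positions are misses, and the final state. It also determines whether the last position is special.

**Lemma 7** *For each starting vertex, the total weight of the words of one type lies in $\mathcal R$.*

**Proof** After $v_i$ is read, let $S_i$ be the set of entries in the longest small prefix of the recency order. The next position is ordinary exactly when its letter is in $S_i$, and reading such a letter leaves this set unchanged. So $w_i$ is small. Moreover, the words of the type are exactly those obtained by replacing each $w_i$, independently, by a word with the same recency order.

A word with recency order $(u_r,\dots,u_1)$ factors uniquely as $y_1u_1\cdots y_ru_r$, where $y_j$ is an arbitrary word over the small set $S=\{u_j,\dots,u_r\}$. The vertex $u$ preceding $y_j$ is fixed by the type. The total weight of the factor $y_ju_j$ is therefore

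$$\sum_{v\in S}X_{uv}K_S(v,u_j)\in\mathcal R.$$

The weight of the type is a product of such sums and entries of $X$. ■

Thus an inclusion between two finite unions of types gives an inequality $\preceq$ between their weights. All sets of words used below are unions of types with a bounded number of misses. By S1 these unions are finite.

For states $a$ and $b$, let $M_{ab}$ be the weight of the words that lead from $a$ to $b$ and have exactly one miss, at the last position. For $l\ge1$, the entry $(M^l)_{ab}$ is then the weight of the words from $a$ to $b$ that have $l$ misses and end with a miss.

**Lemma 8** *The matrix $M$ has the exchange property.*

**Proof** Its entries lie in $\mathcal R$ by Lemma 7, and they have constant term zero. We first claim that if the states $e$ and $e'$ have the same first entry and $l\ge n+2$, then

$$(M^l)_{eb}\preceq(M^{[1,l+n]})_{e'b}.\tag{5.3}$$

Take a word counted on the left. Without its last letter it is large, by S2. So by S3, when it is read from $e'$, it also ends with a miss and leads to $b$. Its weight is unchanged, and by S1 it has at most $l+n$ misses. This proves (5.3).

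Let $F^{v,i}_{ae}$ be the weight of the words that lead from $a$ to $e$ with $i$ misses and contain $v$ exactly once, as the last letter. It vanishes unless $e$ begins with $v$. Cutting a word at the first occurrence of $v$ is unambiguous, so for $l\ge1$,

$$F^{v,i}_{ae}\,(M^l)_{eb}\preceq(M^{i+l})_{ab}.\tag{5.4}$$

Now let $L=2n+3$. Let $Z^S_{ab}$ be the part of $(M^L)_{ab}$ that comes from words whose letters, up to and including the $(n+1)$st miss, form the set $S$. By S2, $M^L$ is the sum of the $Z^S$ over large $S$. For every $v\in S$,

$$Z^S_{ab}\preceq\sum_{i=0}^{n+1}\sum_eF^{v,i}_{ae}\,(M^{L-i})_{eb}.$$

Given large sets $S$ and $S'$, choose $v\in S\cap S'$. In the following sums, $i,i'\le n+1$ and the states $e,e'$ begin with $v$. Applying (5.3) to both tails, we get

$$\begin{aligned}Z^S_{ab}Z^{S'}_{a'b'}&\preceq\sum_{i,i',e,e'}F^{v,i}_{ae}(M^{L-i})_{eb}\;F^{v,i'}_{a'e'}(M^{L-i'})_{e'b'}\\&\preceq\sum_{i,i',e,e'}F^{v,i}_{ae}(M^{[1,L+n]})_{eb'}\;F^{v,i'}_{a'e'}(M^{[1,L+n]})_{e'b}.\end{aligned}$$

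By (5.4), each term is $\preceq(M^{[0,c]})_{ab'}(M^{[0,c]})_{a'b}$ with $c=L+2n+1$. Summing over $S$ and $S'$ gives (5.1). ■

### 5.3 The Height of a Path Kernel

We now combine the two steps.

**Theorem 9** *Let $G$ have rank $k\ge1$. Then $K^G$ has an expression with rational constants and height at most*

$$2k-1\le2\lfloor\log_2n\rfloor+1.$$

*If $G$ has distinct inputs, then every expression for $K^G$ has height at least $k$.*

**Proof** The lower bound is Theorem 4. For the upper bound, first assume distinct inputs. We show by induction on $k$ that if all regions in a set $S$ have rank at most $k$, then each $K_S(u,v)$ has height at most $2k-1$. The case $k=1$ is Lemma 1.

Let $k\ge2$. A path visits the strongly connected components of $S$ one after another. So $K_S(u,v)$ is built by sums and products from the inputs and the corresponding series of the components. It thus suffices to treat a single region $V$ of rank $k$. By the induction hypothesis, the assumption of Section 5.2 holds with $h=2k-3$. Choose a state $a$ that begins with $u$. Cutting each word after its last miss gives

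$$K_V(u,v)=\sum_b\big((I-M)^{-1}\big)_{ab}\,R_{bv}.$$

Here $R_{bv}$ is the weight of the words that have no miss from $b$ and end in a state beginning with $v$. It lies in $\mathcal R$ by Lemma 7. By Lemmas 8 and 6, the whole sum has height at most $2k-1$. This completes the induction. The kernel $K^G$ is obtained from these series by attaching the source and sink edges.

For general inputs, take the expression for distinct inputs and substitute. We need only check that the stars remain legal when some variables are set to one. No cycle is constant, so the kernel is finite when those variables are one and the others are small and positive. At such a point the argument of every star is less than one. Hence so is its constant term after the substitution. ■

## 6. Digraphs with Two Inputs

The lower bounds of Section 4 switch off the edges outside a region, and this requires many inputs. With one input, height two always suffices. We now show that two inputs $x$ and $y$ are enough to force logarithmic height. The obstruction is the shape of the boundary of the domain of convergence as $y$ tends to zero.

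All statements in this section are meant for sufficiently small $y>0$. For the kernel $f$ of an expression, let $r_f(y)$ be the radius of convergence of $f(\cdot,y)$. Since the coefficients are non-negative,

$$r_{f+g}=r_{fg}=\min(r_f,r_g).\tag{6.1}$$

If $f$ does not involve $x$, then $r_{f^*}=\infty$. Otherwise the rational function $f(\cdot,y)$ increases to infinity on $[0,r_f)$, and $r_{f^*}$ is the unique solution of $f(x,y)=1$ in this interval.

By induction, each $r_f$ is infinite or semialgebraic. In the latter case it is given by a convergent Puiseux series $r=\sum_qc_qy^q$, whose exponents are rational, bounded below and have a common denominator. Let $\operatorname{ord}r$ be its least exponent. An exponent of $r$ is *characteristic* if it does not lie in the additive group generated by 1 and the smaller exponents of $r$. We shall see that each level of stars creates at most one characteristic exponent. The reason is the following lemma, proven in Appendix B.

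**Lemma 10** *For every $D$ there is a $\kappa>0$ with the following property. Let $f$ be a non-constant rational function of one variable with degree at most $D$, non-negative Taylor coefficients at zero, and radius of convergence $R\le\infty$. Let $0<r<R$ and $\delta=\min(r,(R-r)/2)$. Then $f$ is injective on the complex disc $|x-r|\le\kappa\delta$.*

**Lemma 11** *Let $f$ involve $x$, and let $R=r_f$, $r=r_{f^*}$ and $\delta=\min(r,(R-r)/2)$. Then no characteristic exponent of $r$ exceeds $\operatorname{ord}\delta$. Consequently, the radius of a series of height $h$ has at most $h$ characteristic exponents.*

**Proof** Let $q$ be a characteristic exponent of $r$, and let $\frac1m\mathbb Z$ be the group generated by 1 and the smaller exponents. Multiplying each term $y^s$ by $e^{2\pi\mathrm i ms}$ is an automorphism of the field of convergent complex Puiseux series, and it fixes $y$. It maps $r$ to a series $\tilde r$ with

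$$f(\tilde r,y)=f(r,y)=1\qquad\text{and}\qquad\operatorname{ord}(\tilde r-r)=q.$$

The degree of $f(\cdot,y)$ is bounded independently of $y$. So Lemma 10 gives $|\tilde r(y)-r(y)|>\kappa\delta(y)$, and hence $q\le\operatorname{ord}\delta$.

If $\delta=r$, then $r$ has at most one characteristic exponent. Otherwise $r$ and $R$ have the same terms below $\operatorname{ord}\delta$, so $r$ has at most one more than $R$. By (6.1), the radius of a sum or product is the radius of one of the two operands. The last claim follows by induction on the expression, where an infinite radius counts as having no exponents. ■

It remains to find a small expression in which every level does create a characteristic exponent. Let $g_{-1}=1$ and $g_0=x$, and define

$$\phi_i=y\,g_{i-1}\,g_i^2,\qquad g_{i+1}=\phi_i^*\qquad(i\ge0).$$

**Theorem 12** *For every $k\ge1$, the series $g_k$ is the kernel of a digraph with two inputs and $O(3^k)$ vertices, and its height is exactly $k$.*

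**Proof** The definition gives an expression of height $k$. When the factor $g_{-1}$ is omitted, it has at most $3^k$ leaves, and its digraph is as required. By Lemma 11 it suffices to show that the radius $r_k$ of $g_k$ has $k$ characteristic exponents.

We have $\phi_{k-1}(r_k,y)=1$ and $y^{-1/2}=r_1>r_2>\cdots$. Also $r_k>1$, because $g_i(1,y)\to1$ as $y\to0$. Define

$$v_{-1}=0,\qquad v_i=\frac{1-v_{i-1}}2,\qquad\nu_i=-v_0+v_1+\dots+v_i\qquad(i\ge0).$$

For $i\ge0$ the $v_i$ are positive and the $\nu_i$ are increasing. Both have denominator $2^{i+1}$ in lowest terms. We write $\asymp$ for equality up to factors that stay bounded away from zero and infinity as $y\to0$.

First we show that at $x=r_k$,

$$g_i\asymp y^{-v_i}\quad\text{and}\quad\phi_i\asymp1\qquad(0\le i<k).\tag{6.2}$$

Let $a_i=-\operatorname{ord}g_i(r_k,y)$. Then $a_{-1}=0$, and $a_i\ge0$ because $g_i\ge1$. From $\phi_i\le1$ we get

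$$a_{i-1}+2a_i\le1,$$

and so $a_i\le1/2$. For $i=k-1$ the displayed inequality is an equality. If it is an equality for some $i\ge1$, then $a_i\ge1/4$. Thus $g_i\to\infty$ and $\phi_{i-1}\to1$, so it is an equality for $i-1$ as well. Hence $a_i=v_i$ throughout, which proves (6.2).

Next let primes denote derivatives in $x$, and let $\lambda_i=g_i'/g_i$. Then $\lambda_{-1}=0$, $\lambda_0=1/x$, and

$$\phi_i'=\phi_i(\lambda_{i-1}+2\lambda_i),\qquad\lambda_{i+1}=g_{i+1}\phi_i'.$$

By (6.2) and induction on $i$, at $x=r_k$ we have

$$\phi_i'\asymp\lambda_i\asymp y^{-\nu_i}\qquad(0\le i<k).\tag{6.3}$$

Now we compare consecutive radii. By (6.2) for $k+1$,

$$\phi_{k-1}(r_k,y)-\phi_{k-1}(r_{k+1},y)=\frac1{g_k(r_{k+1},y)}\asymp y^{v_k}.$$

The derivative $\phi'_{k-1}$ is increasing. By (6.3), it is $\asymp y^{-\nu_{k-1}}$ at both ends of $[r_{k+1},r_k]$. The mean value theorem gives

$$\operatorname{ord}(r_k-r_{k+1})=v_k+\nu_{k-1}=\nu_k.\tag{6.4}$$

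We claim that the characteristic exponents of $r_k$ are exactly $\nu_0,\dots,\nu_{k-1}$. This holds for $r_1=y^{-1/2}$. If it holds for $r_k$, then all exponents of $r_k$ lie in $2^{-k}\mathbb Z$. By (6.4), $r_{k+1}$ has the same terms below $\nu_k$, and it has a term with exponent $\nu_k\notin2^{-k}\mathbb Z$. So $\nu_0,\dots,\nu_k$ are characteristic for $r_{k+1}$. Lemma 11, applied to $f=\phi_k$ with $R=r_k$, shows that there is no larger one. ■

Together with Theorem 9, this shows that for any fixed number of inputs greater than one, the largest height of a kernel on $n$ vertices is $\Theta(\log n)$.

## 7. Conclusion

A multiplicative update can be run on any regular expression that has the right kernel. We showed that this freedom does not remove the exponential cost of converting a digraph to a syntax tree, even for sparse digraphs. Agreement on which weights can be normalized already forces exponential size. The freedom does change the height, which is governed by the rank instead of the cycle rank and is always logarithmic.

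Several questions remain. We do not know whether the factor of two in Theorem 9 is needed, or whether logarithmic height can be reached without fractional constants. Our expressions of low height are very large, and it is open whether logarithmic height and size $2^{O(n)}$ can be had together. Finally, it would be interesting to know whether the kernel of a planar digraph with cycles can require size $2^{n^{\Omega(1)}}$.

## Appendix A. On the Minors of an Averaged Matrix

Here we prove Lemma 5. Let $M$ be an $m\times m$ matrix satisfying (5.1). Let $N\ge2m$ be an integer to be chosen later, and let $d=cN$. Define

$$p(t)=\frac1{c+1}\sum_{i=0}^ct^i,\qquad q(t)=\frac1{6d+1}\sum_{i=2d}^{8d}t^i,\qquad\pi(t)=q(t)p(t)^N.$$

The exponents of $\pi$ lie in $[2d,9d]$. Its coefficients sum to one, and they equal $1/(6d+1)$ on $[3d,8d]$. So with $B=\pi(M)$ and $U=M^{[2d,9d]}$,

$$0\preceq B\preceq U\qquad\text{and}\qquad M^{[3d,8d]}\preceq(6d+1)B.\tag{A.1}$$

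We first show that the minors of $B$ are exponentially small in $N$ relative to $U$. We then replace $U$ by $B$ at a cost that is polynomial in $N$.

### A.1 Cancellation

Let $\Sigma$ be the permutation matrix that swaps the two indices of a Kronecker product. Put

$$\epsilon=\frac1{2C(c+1)^2},\qquad Y=p(M)\otimes p(M),\qquad W=\epsilon\,M^L\otimes M^L.$$

We have $2W\preceq Y$ because $L\le c$, and $2W\Sigma\preceq Y$ by (5.1). So $Y'=Y-W-W\Sigma$ satisfies $0\preceq Y'\preceq Y-W$. Also

$$Y'(I-\Sigma)=Y(I-\Sigma)=(I-\Sigma)Y,$$

and hence $Y'^N(I-\Sigma)=Y^N(I-\Sigma)$. It follows that

$$(B\otimes B)(I-\Sigma)=D(I-\Sigma),\qquad\text{where }D=\big(q(M)\otimes q(M)\big)Y'^N.$$

Let $\gamma=1-\epsilon$. The polynomial $q(s)q(t)\big(p(s)p(t)-\epsilon s^Lt^L\big)^N$ has non-negative coefficients that sum to $\gamma^N$. Its exponents in each variable lie in $[2d,9d]$. Substituting $M\otimes I$ and $I\otimes M$ for $s$ and $t$ shows that

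$$0\preceq D\preceq\big(q(M)\otimes q(M)\big)(Y-W)^N\preceq\gamma^N\,U\otimes U.$$

In terms of entries,

$$|B_{ab}B_{a'b'}-B_{ab'}B_{a'b}|\preceq\gamma^N(U_{ab}U_{a'b'}+U_{ab'}U_{a'b}).$$

Now take any lists $\mathbf a$ and $\mathbf b$ of $k\ge2$ rows and columns, with repetitions allowed. In the determinant of $B[\mathbf a,\mathbf b]$, pair the terms that differ by an exchange in the first two rows. Using $0\preceq B\preceq U$ for the other rows, we obtain a bound by the permanent:

$$|\det B[\mathbf a,\mathbf b]|\preceq\gamma^N\operatorname{per}U[\mathbf a,\mathbf b].\tag{A.2}$$

The error terms in (5.2) are

$$E=\sum_{|S|\ge2}(-1)^{|S|}\det B[S,S],\qquad E_{ab}=\sum_{|S|\ge1}(-1)^{|S|}\det B[aS,bS],$$

where $S$ ranges over sets of indices and $aS$ is $S$ preceded by $a$. The second formula follows by evaluating

$$\det\begin{pmatrix}B_{ab}&B_{a\cdot}\\-B_{\cdot b}&I-B\end{pmatrix}$$

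once by its Schur complement and once by multilinearity in the rows.

A term of $\operatorname{per}U[aS,bS]$ consists of a path from $a$ to $b$ and some cycles. So it is bounded, in the order $\preceq$, by the $(a,b)$ entry of a matrix

$$U^{k_0}\prod_{i=1}^r\operatorname{tr}U^{k_i},\qquad k_0,\dots,k_r\ge1,\quad2\le k_0+\dots+k_r\le m+1.\tag{A.3}$$

Likewise, for $|S|\ge2$, a term of $\operatorname{per}U[S,S]$ is bounded by the trace of such a matrix. The number of terms depends only on $m$.

### A.2 Merging and Splitting Cycles

For $i,j\ge L$, we have

$$\begin{aligned}(M^i)_{ab}\operatorname{tr}M^j&=\sum_{e,f,g}(M^{i-L})_{ae}(M^{j-L})_{gf}\,(M^L)_{eb}(M^L)_{fg},\\(M^{i+j})_{ab}&=\sum_{e,f,g}(M^{i-L})_{ae}(M^{j-L})_{gf}\,(M^L)_{eg}(M^L)_{fb}.\end{aligned}$$

Applying (5.1) to the last two factors in each line gives

$$M^i\operatorname{tr}M^j\preceq C(c+1)\,M^{[i+j-2L,\;i+j-2L+2c]},\tag{A.4}$$

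$$M^{i+j}\preceq C\,M^{[i-L,\;i-L+c]}\operatorname{tr}M^{[j-L,\;j-L+c]}.\tag{A.5}$$

Below, $\mathrm{poly}(N)$ denotes an integer bounded by a polynomial in $N$ that depends only on $m$, $c$ and $C$.

The matrix (A.3) is a sum of $\mathrm{poly}(N)$ terms $M^{l_0}\prod_{i=1}^r\operatorname{tr}M^{l_i}$. In each term all $l_i\ge2d$, and their total lies between $4d$ and $9(m+1)d$. We merge the traces into the first factor by (A.4). The at most $m$ merges change the total by at most $2cm\le d$. So (A.3) is bounded by

$$\mathrm{poly}(N)\,M^{[3d,\,(9m+10)d]}.$$

Consider a power $M^l$ in this range. If $l\le8d$, then $M^l\preceq(6d+1)B$ by (A.1). If $l>8d$, we apply (A.5) with $j=4d$. Since $L\le c\le d$, this and (A.1) give

$$M^l\preceq C(6d+1)\,\tau\,M^{[3d,\,l-3d]}.$$

After at most $3m+1$ such steps, all exponents lie in $[3d,8d]$. Hence (A.3) is bounded by $\mathrm{poly}(N)(1+\tau)^{3m+1}B$.

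Let $J=3m+2$. Combining this bound with (A.2), we get

$$|E|\preceq\gamma^N\mathrm{poly}(N)(1+\tau)^J,\qquad|E_{ab}|\preceq\gamma^N\mathrm{poly}(N)(1+\tau)^JB_{ab}.$$

Neither $\gamma<1$ nor $J$ depends on $N$. Choosing $N$ so large that $\gamma^N\mathrm{poly}(N)\le3^{-J}$ proves Lemma 5. ■

## Appendix B. On the Local Injectivity of Non-negative Rational Series

Here we prove Lemma 10. The constants $C_1,C_2,C_3$ depend only on $D$. Write $f'=a/b$ in lowest terms, so that $a$ and $b$ have degree at most $2D$. The zeros of $b$ have modulus at least $R$, and so their distance from $r$ is at least $2\delta$. Hence

$$2^{-2D}\le|b(x)/b(r)|\le2^{2D}\qquad\text{for }|x-r|\le\delta.$$

On the interval $[r-\delta,r]$ we have $0\le f'\le f'(r)$, because the Taylor coefficients are non-negative. Thus $|a|\le C_1|a(r)|$ on this interval.

On polynomials of degree at most $2D$, the maximum norms over $[-1,0]$ and over the unit disc are equivalent. After rescaling, this gives $|a|\le C_2|a(r)|$ on the disc $|x-r|\le\delta$. Therefore $|f'|\le C_3f'(r)$ on this disc.

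By Cauchy's estimate there is a $\kappa>0$, depending only on $D$, such that

$$|f'(x)-f'(r)|\le f'(r)/2\qquad\text{for }|x-r|\le\kappa\delta.$$

Since $f'(r)>0$, the real part of $f'$ is positive on this smaller disc. Integrating $f'$ along the segment between two distinct points of the disc shows that their images differ. ■
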